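# Reduction of Finite Exhausters to Minimal Ones

Claude

*Autonomous unpublished manuscript*

We give an explicit construction that turns any finite upper (lower) exhauster into a minimal one, in a number of steps depending only on the number of sets and the dimension. For semialgebraic sets with rational data it is an exact algorithm, of polynomial running time when these two numbers are fixed. We also characterize the minimality of a finite exhauster by contact faces, and show that a function with a finite upper exhauster has either one or continuum many finite minimal upper exhausters.

## 1. Introduction

Exhausters were introduced by Demyanov [5] to describe a positively homogeneous (p.h.) function $h:R^n\to R$, typically a directional derivative, by means of convex sets. For a nonempty compact convex set $C\subset R^n$ put $p_C(g)=\max_{v\in C}(v,g)$. A family $E$ of such sets is an *upper exhauster* of $h$ if

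$$h(g)=\inf_{C\in E}p_C(g)\quad\forall g\in R^n. \tag{1}$$

It is a *lower exhauster* of $h$ if $\{-C\mid C\in E\}$ is an upper exhauster of $-h$.

Optimality conditions and descent directions are found by examining the sets of an exhauster one at a time, while the rules of calculus produce more and larger sets than are needed. This led Demyanov [6] to the problem of minimality. Roshchina [14] proposed the notion studied here: an exhauster is minimal if none of its sets can be discarded or shrunk. She proved a necessary condition for minimality and a sufficient condition for the minimality of a single set. She left open the uniqueness of a minimal exhauster and the existence of an algorithm for finding one.

Grzybowski, Pallaschke and Urbański [10] gave a criterion for the minimality of finite exhausters in terms of shadowing sets, and exhibited a function with two minimal exhausters. Other conditions under which an exhauster can be reduced appear in [1], [9], [15] and [17]. That every set can be shrunk to a minimal one follows from Zorn's lemma (see Gorokhovik [8] on minimal convex majorants). This argument neither produces the minimal set nor shows that it has a finite description. We know of no earlier procedure that is guaranteed to stop at a minimal exhauster when the sets are curved.

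In this paper we solve the reduction problem for finite exhausters. Theorem 5.2 gives one finite construction that works for arbitrary compact convex sets. It takes semialgebraic sets, such as polytopes, ellipsoids and compact spectrahedra, to semialgebraic sets, and for rational data it can be carried out exactly (Corollary 5.3). No larger class of functions has minimal exhausters with a semialgebraic description (Corollary 5.4). The same method gives a necessary and sufficient condition for minimality that lies between the two conditions of [14] (Theorem 5.6). Finally, we show that a finite minimal exhauster is either unique or one of a continuum (Theorem 6.1).

The main step is geometric. We extend a convex body, lying in a bounded part of a finite union of closed convex sets, to a maximal convex subset of that part, without any transfinite or infinite iterative process (Theorem 4.4). A precedent for replacing Zorn's lemma by a formula is the definable Kirszbraun theorem of Aschenbrenner and Fischer [2], whose proof rests on convex duality. Our method is different.

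We call a construction of a set from given sets $Y_1,\dots,Y_r$ *first-order* if the result is defined by one fixed formula. The formula may use polynomial inequalities with integer coefficients, statements $y\in Y_j$, logical connectives and quantifiers over real variables. Intersections, interiors, boundaries, polars and (by Carathéodory's theorem) convex hulls are first-order. So is any finite composition of first-order constructions.

The unit sphere of $R^n$ is denoted by $S_1^n$, and the closed unit ball of the space at hand by $U$. A *convex body* is a compact convex set with nonempty interior. Convergence of compact convex sets refers to the Hausdorff metric. Standard facts of convex geometry are taken from [16].

Section 2 contains the definitions. Section 3 treats convex sets that meet a given family of faces, and Section 4 constructs maximal convex subsets. Section 5 returns to exhausters, Section 6 deals with uniqueness, and Section 7 is a summary.

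## 2. Minimality of exhausters and of their sets

**Definition 2.1 ([14]).** An upper (lower) exhauster $E$ of $h$ is *minimal* if there is no upper (lower) exhauster $\tilde E\ne E$ of $h$ each of whose sets is contained in a set of $E$.

We call a nonempty compact convex set $C$ *admissible* if $p_C\ge h$. It is a *minimal admissible set* if no proper subset of it is admissible.

**Lemma 2.2.** *An upper exhauster $E$ of $h$ is minimal if and only if all its sets are minimal admissible sets and no proper subfamily of $E$ is an upper exhauster of $h$.*

**Proof.** Replacing a set of $E$ by an admissible subset preserves (1), so the conditions are necessary. Suppose they hold, and let each set of an upper exhauster $\tilde E$ lie in a set of $E$. The sets of $\tilde E$ are admissible, hence they belong to $E$. Then $\tilde E=E$. □

For an admissible set $C$ and $g\in S_1^n$ put

$$m_C(g)=\{v\in C\mid (v,g)=p_C(g)=h(g)\}.$$

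The nonempty sets $m_C(g)$ are the *contact faces* of $C$. Every admissible subset of $C$ meets all of them. The next example shows that the contact faces of the original set do not by themselves give its reduction.

**Example 2.3.** Let $C_1,C_2\subset R^2$ be the unit discs centred at $(a,0)$ and $(-a,0)$, where $0<a<1/2$. They form an upper exhauster of $h(g)=\|g\|-a|g_1|$. The contact faces of $C_1$ are single points, and their convex hull is the half-disc $H=\{v\in C_1\mid v_1\le a\}$. It is not admissible, since $p_H(1,0)=a<h(1,0)$.

Every admissible subset of $C_1$ contains $B=\operatorname{co}(H\cup(C_1\cap C_2))$, because $p_{C_1\cap C_2}\le h$. The set $B$ is admissible. Indeed, let $g\in S_1^2$.

- If $g_1\le0$, then $p_H(g)=h(g)$.
- If $0<g_1<a$, then $p_H(g)=ag_1+|g_2|\ge ag_1+1-g_1^2\ge h(g)$.
- If $g_1\ge a$, then the point $v=(-a,0)+g$ lies in $C_1\cap C_2$ and $(v,g)=h(g)$.

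So $C_1$ reduces to $B$, which has contact faces in directions where $C_1$ had none. □

## 3. Convex sets meeting a family of faces

We need a continuous way of choosing a point in the relative interior of a convex set. The Steiner point would serve, but it is defined by an integral. The following substitute is first-order.

**Lemma 3.1.** *There is a continuous first-order map $s$ that assigns to each nonempty compact convex set $G\subset R^d$ a point $s(G)\in\operatorname{ri}G$.*

**Proof.** For a tuple $u=(u_0,\dots,u_d)$ of points of $R^d$ let $b(u)$ be their arithmetic mean. Put

$$f(u)=\sum_{J\subset\{0,\dots,d\},\ |J|\ge2}\sqrt{V_J(u)},$$

where $V_J(u)$ is the $(|J|-1)$-dimensional volume of $\operatorname{co}\{u_j\mid j\in J\}$. Since $V_J^2$ is a polynomial, $f$ is continuous and semialgebraic, and each summand is smooth where it is positive. The compact convex set

$$P(G)=\operatorname{co}\{(b(u),f(u))\mid u\in G^{d+1}\}\subset R^d\times R$$

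depends continuously on $G$. The function $t-\|x\|^2$ has a unique maximizer $(\bar x,\bar t)$ on $P(G)$. Put $s(G)=\bar x$. This construction is first-order, and it is continuous because the maximizer is unique.

The point $(\bar x,\bar t)$ also maximizes the linear function $t-2(\bar x,x)$ on $P(G)$. Hence $\bar x$ is a convex combination of points $b(u)$ for which $u$ maximizes $f(u)-2(\bar x,b(u))$ on $G^{d+1}$. It suffices to show that the entries of every such $u$ affinely span $\operatorname{aff}G$, since then $b(u)\in\operatorname{ri}G$.

Suppose their affine hull has dimension $k<\dim G$. Choose $k+1$ affinely independent entries, a further entry $u_j$, and a point $y\in G$ outside this hull. Replace $u_j$ by $u_j+\tau(y-u_j)$, where $\tau>0$ is small. One of the vanishing summands of $f$ becomes $c\sqrt\tau$ with $c>0$, and the other vanishing summands do not decrease. The positive summands and the linear term change by $O(\tau)$. This contradicts the maximality of $u$. □

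Let $D\subset C$ be nonempty compact convex sets in $R^d$, and let $\mathcal F$ be a family of nonempty closed faces of $C$, each disjoint from $D$. Call $F\in\mathcal F$ *$\varepsilon$-stable* if there is $\delta>0$ such that

$$F'\in\mathcal F,\quad F'\subset F+\delta U\quad\Longrightarrow\quad\|s(F')-s(F)\|\le\varepsilon .$$

Put

$$W=\{b\mid\text{for every }\varepsilon>0\text{ there is an }\varepsilon\text{-stable }F\in\mathcal F\text{ with }\|s(F)-b\|\le\varepsilon\}. \tag{2}$$

An $\varepsilon$-stable face is also $\varepsilon'$-stable for $\varepsilon'>\varepsilon$, so $W$ is a closed subset of $C$. The argument below is in the spirit of the theory of minimal upper semicontinuous set-valued maps (see [13]).

**Lemma 3.2.** *The set $B_0=\operatorname{co}(D\cup W)$ meets every $F\in\mathcal F$. No proper compact convex subset of $B_0$ containing $D$ has this property.*

**Proof.** We first show that if an open set $O$ contains a member of $\mathcal F$, then for each $\varepsilon>0$ it contains an $\varepsilon$-stable one. Let $\mathcal G$ be the closure of $\{F\in\mathcal F\mid F\subset O\}$ in the Hausdorff metric. It is compact by the Blaschke selection theorem. Let $G\in\mathcal G$ have the least mean width. Then no member of $\mathcal G$ is a proper subset of $G$.

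Take $F_k\in\mathcal F$ and positive $\delta_k\to0$ with $F_k\to G$ and $F_k+\delta_kU\subset O$. If no $F_k$ is $\varepsilon$-stable, there are $F'_k\in\mathcal F$ with $F'_k\subset F_k+\delta_kU$ and $\|s(F'_k)-s(F_k)\|>\varepsilon$. A subsequence of $\{F'_k\}$ converges to a member of $\mathcal G$ contained in $G$, hence to $G$. This contradicts the continuity of $s$.

Now let $F\in\mathcal F$. For every $k$ choose a $(1/k)$-stable face $F_k$ in the open $(1/k)$-neighbourhood of $F$. Any limit point of $\{s(F_k)\}$ lies in $W\cap F$. This proves the first statement.

Next let $F$ be $\varepsilon$-stable, with constant $\delta$. We claim that

$$W\cap F\subset s(F)+\varepsilon U. \tag{3}$$

A point $b\in W\cap F$ is the limit of points $s(F_k)$ with $F_k\in\mathcal F$, and we may assume that $F_k\to G\subset C$. Then $b=s(G)\in\operatorname{ri}G$. Since $F$ is a face of $C$ containing $b$, we get $G\subset F$. Hence $F_k\subset F+\delta U$ for large $k$, and (3) follows.

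As $F$ is a face disjoint from $D$, we have $B_0\cap F=\operatorname{co}(W\cap F)\subset s(F)+\varepsilon U$. Let $B$ be a compact convex set with $D\subset B\subset B_0$ that meets all members of $\mathcal F$. Then $B$ comes within $\varepsilon$ of $s(F)$ for every $\varepsilon$-stable $F$. By (2) it comes within $2\varepsilon$ of every point of $W$, for every $\varepsilon>0$. So $W\subset B$ and $B=B_0$. □

## 4. Maximal convex subsets of a finite union

Throughout this section $K_1,\dots,K_m$ are closed convex subsets of $R^d$, $X$ is their union, and $Q$ is a convex body. For a nonempty $I\subset\{1,\dots,m\}$ put

$$A_I=Q\cap\bigcap_{i\in I}K_i .$$

By a *pair* $(K,L)$ we mean two convex bodies with $K\subset L\subset Q$ and $K\subset X$. A *solution* of the pair is a maximal convex subset of $X\cap L$ that contains $K$. Since $X\cap L$ is compact, a solution is a convex body.

We say that $I$ is *settled* for $(K,L)$ if at least one of the following inclusions holds:

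$$\text{(a)}\ \ L\subset\operatorname{co}(K\cup A_I),\qquad\qquad\text{(b)}\ \ L\cap A_I\subset K .$$

Both inclusions persist when $K$ is enlarged and $L$ is shrunk. We first solve the pairs for which every $I$ is settled, and then reduce the general case to them.

**Lemma 4.1.** *Let $(K,B)$ be a pair with $B\not\subset X$. Then there is a point $w\in\operatorname{bd}X\cap\operatorname{int}B$ such that*

$$B\not\subset\operatorname{co}(K\cup A_I),\qquad\text{where }I=\{i\mid w\in K_i\}.$$

**Proof.** We may assume that $0\in\operatorname{int}K$. As $X$ is closed, there is $\lambda\in(0,1)$ with $\lambda B\not\subset X$. The bodies $B_t=\lambda((1-t)K+tB)$, $t\in[0,1]$, increase continuously from $\lambda K\subset\operatorname{int}X$ to $\lambda B$. Let $t$ be the largest number with $B_t\subset X$. Then $t<1$, so $B_t$ contains a point $w\in\operatorname{bd}X$. We have $w\in\lambda B\subset\operatorname{int}B$ and $w\notin\lambda K$. Define $I$ as in the statement, and note that $w\in A_I$.

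Choose a ball $N$ centred at $w$ that misses all $K_j$ with $j\notin I$. Every point of $B_t\cap N$ lies in some $K_i$ with $i\in I$, and this $K_i$ contains $A_I$. So all segments joining $B_t\cap N$ to $A_I$ lie in $X$, that is,

$$\operatorname{co}((B_t\cap N)\cup A_I)\subset X .$$

The point $w$ belongs to this convex set and is not interior to it. Hence there is $a\ne0$ such that $(a,x)\le(a,w)$ on $A_I$ and on $B_t\cap N$. By convexity the inequality holds on all of $B_t$. Since $0\in\operatorname{int}B_t$, we have $(a,w)>0$.

Suppose that $B\subset\operatorname{co}(K\cup A_I)$. Then $w=\alpha\lambda z+(1-\alpha)\lambda u$ with $z\in K$, $u\in A_I$ and $\alpha\in[0,1]$. Here $\alpha<1$, because $w\notin\lambda K$. As $\lambda z\in B_t$, we obtain

$$(a,w)\le\alpha(a,w)+(1-\alpha)\lambda(a,w)<(a,w),$$

a contradiction. □

For a set $Z$, call a convex body *$Z$-free* if its interior misses $Z$.

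**Lemma 4.2.** *Let every $I$ be settled for a pair $(K,L)$, and put $Z=K\cap\operatorname{bd}X$.*

*(i) A convex body $B$ with $K\subset B\subset L$ lies in $X$ if and only if it is $Z$-free.*

*(ii) A solution $T_0(K,L)$ of the pair is given by a first-order construction that depends only on $m$ and $d$.*

**Proof.** (i) If $B\subset X$, then $\operatorname{int}B$ misses $\operatorname{bd}X$. If $B\not\subset X$, take $w$ and $I$ from Lemma 4.1. Since $B\subset L$, inclusion (a) fails for $I$. So (b) holds, and $w\in L\cap A_I\subset K$. Thus $w\in Z\cap\operatorname{int}B$.

(ii) Move the origin to $s(K)\in\operatorname{int}K$, and let $C=K^\circ$ and $D=L^\circ$ be the polars. The map $B\mapsto B^\circ$ is an inclusion-reversing bijection from the convex bodies between $K$ and $L$ onto the compact convex sets between $D$ and $C$.

Each $w\in Z$ is a boundary point of $K$, so $F_w=\{v\in C\mid(v,w)=1\}$ is a nonempty face of $C$. For $B$ between $K$ and $L$ we have $w\notin\operatorname{int}B$ if and only if $B^\circ$ meets $F_w$. This is automatic when $F_w$ meets $D$. Let $\mathcal F$ consist of the remaining faces $F_w$, and define $W$ by (2).

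By (i), $B\subset X$ if and only if $B^\circ$ meets every member of $\mathcal F$. By Lemma 3.2, the body

$$T_0(K,L)=(\operatorname{co}(D\cup W))^\circ$$

is maximal among such $B$. It is therefore a solution, since the closure of a convex subset of $X\cap L$ stays in $X\cap L$. The quantifiers over $\mathcal F$ in (2) are quantifiers over the points $w$, so the construction is first-order. □

The next lemma settles one index set $I$ in two stages. In the first stage $I$ satisfies (a), and in the second it satisfies (b). Successive maximization inside larger convex sets is also used, along transfinite filtrations, by Yoshinobu [18].

**Lemma 4.3.** *Let $(K,L)$ be a pair and $I$ a nonempty index set. Put $L'=L\cap\operatorname{co}(K\cup A_I)$, and let $K'$ be a solution of $(K,L')$. Let $L''$ be the intersection of $L$ with all closed half-spaces that contain $K'$ and whose boundary meets $K'\cap\operatorname{int}L'$. Then:*

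*(i) $L''\cap L'=K'$; in particular, $(K',L'')$ is a pair for which $I$ is settled.*

*(ii) Every convex set $B\subset L$ with $B\cap L'=K'$ lies in $L''$.*

*(iii) Every solution of $(K',L'')$ is a solution of $(K,L)$.*

**Proof.** (i) Clearly $K'\subset L''\cap L'$. Let $x\in L'\setminus K'$. The segment from an interior point of $K$ to $x$ crosses $\operatorname{bd}K'$ at a point $y\in\operatorname{int}L'$. A half-space supporting $K'$ at $y$ omits $x$, so $x\notin L''$. Since $L\cap A_I\subset L'$, it follows that $L''\cap A_I\subset K'$, which is (b).

(ii) Let $x\in B$, and let $H$ be one of the half-spaces defining $L''$. Choose $y\in\operatorname{bd}H\cap K'\cap\operatorname{int}L'$. For small $\tau>0$ we have $y+\tau(x-y)\in B\cap L'=K'\subset H$. As $y\in\operatorname{bd}H$, this gives $x\in H$.

(iii) Let $M$ solve $(K',L'')$, and let $B$ be a convex set with $M\subset B\subset X\cap L$. The maximality of $K'$ gives $B\cap L'=K'$. By (ii) we have $B\subset L''$, and then $B=M$. □

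**Theorem 4.4.** *For all $m$ and $d$ there is a first-order construction with the following property. Given closed convex sets $K_1,\dots,K_m\subset R^d$ with union $X$, and convex bodies $K\subset Q$ with $K\subset X$, it produces a maximal convex subset of $X\cap Q$ that contains $K$.*

**Proof.** List the nonempty index sets as $I_1,\dots,I_r$, where $r=2^m-1$. For $k=0,\dots,r$ we define a first-order construction $T_k$ that solves every pair for which all $I_j$ with $j>k$ are settled. For $k=0$ this is Lemma 4.2. For $k\ge1$ and such a pair $(K,L)$ proceed as follows.

1. Put $L'=L\cap\operatorname{co}(K\cup A_{I_k})$.
2. Put $K'=T_{k-1}(K,L')$.
3. Form $L''$ as in Lemma 4.3.
4. Put $T_k(K,L)=T_{k-1}(K',L'')$.

The sets $I_j$ with $j>k$ remain settled for both $(K,L')$ and $(K',L'')$. The set $I_k$ is settled for the first of these pairs by (a), and for the second by Lemma 4.3(i). So both applications of $T_{k-1}$ yield solutions, and $T_k(K,L)$ solves $(K,L)$ by Lemma 4.3(iii). All four steps are first-order. The required set is $T_r(K,Q)$, and its construction uses $T_0$ exactly $2^r$ times. □

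The same induction shows that a maximal body is held in place by its contact points alone.

**Theorem 4.5.** *Let a convex body $K$ be a maximal convex subset of $X\cap Q$, and put $Z=K\cap\operatorname{bd}X$. Then $K$ is the only $Z$-free convex body $B$ with $K\subset B\subset Q$.*

**Proof.** Note that $K$ is itself a solution of every pair $(K,L)$. We show by induction on $k$ that if all $I_j$ with $j>k$ are settled for $(K,L)$, then every $Z$-free convex body $B$ between $K$ and $L$ equals $K$. For $k=0$ this follows from Lemma 4.2(i).

For $k\ge1$ apply Lemma 4.3 with $I=I_k$ and $K'=K$. The body $B\cap L'$ is $Z$-free, so the induction hypothesis for $(K,L')$ gives $B\cap L'=K$. Then $B\subset L''$ by Lemma 4.3(ii), and the induction hypothesis for $(K,L'')$ gives $B=K$. The theorem is the case $k=r$, $L=Q$. □

## 5. Reduction and conditions for the minimality of finite exhausters

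Let $\{C_1,\dots,C_m\}$ be an upper exhauster of $h$. We apply Section 4 with

$$d=n+1,\qquad K_i=\operatorname{epi}p_{C_i},\qquad X=\operatorname{epi}h,\qquad Q=U .$$

For a nonempty compact convex set $C\subset R^n$ let $\hat C$ denote the convex body $U\cap\operatorname{epi}p_C$. Then $B\subset C$ is equivalent to $\hat B\supset\hat C$, and $C$ is admissible if and only if $\hat C\subset X$.

**Lemma 5.1.** *Let $C$ be admissible, and let $M$ be a solution of $(\hat C,U)$. Then*

$$C'=\{v\in R^n\mid(v,g)\le t\quad\forall(g,t)\in M\} \tag{4}$$

*is a minimal admissible subset of $C$, and $M=\widehat{C'}$.*

**Proof.** The convex cone $\Gamma$ generated by $M$ lies in the cone $X$. By maximality, $\Gamma\cap U=M$, so $\Gamma$ is closed. Since $\operatorname{epi}p_C\subset\Gamma\subset\operatorname{epi}h$, the cone $\Gamma$ is the epigraph of a finite sublinear function $q$ with $h\le q\le p_C$. The set (4) is $\partial q(0)$, so $q=p_{C'}$. Thus $C'\subset C$ is admissible and $M=\widehat{C'}$. If $B\subset C'$ is admissible, then $M\subset\hat B\subset X\cap U$. Hence $\hat B=M$ and $B=C'$. □

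**Theorem 5.2.** *For all $m$ and $n$ there is a first-order construction with the following property. Given nonempty compact convex sets $C_1,\dots,C_m\subset R^n$, it produces sets $C'_i\subset C_i$ such that the nonempty $C'_i$ form a minimal upper exhauster of $h=\min_ip_{C_i}$.*

**Proof.** For each $i$ solve the pair $(\hat C_i,U)$ by Theorem 4.4, and define $C'_i$ by (4). By Lemma 5.1 these are minimal admissible sets, and $h\le p_{C'_i}\le p_{C_i}$. So they form an upper exhauster of $h$.

Next, for $i=1,\dots,m$ in turn, replace $C'_i$ by the empty set if the nonempty sets with other indices still form an upper exhauster of $h$. This test is first-order. A set that is kept at its turn cannot be discarded later, since the family only decreases. The final family is minimal by Lemma 2.2. □

**Corollary 5.3.** *(i) Every finite upper exhauster consisting of semialgebraic sets can be reduced to a minimal one consisting of semialgebraic sets. If the sets $C_i$ depend semialgebraically on parameters, so do the sets $C'_i$. Both statements hold with "definable in a given o-minimal expansion of the real field" in place of "semialgebraic".*

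*(ii) Let the $C_i$ be given by Boolean combinations of polynomial inequalities with rational coefficients. Then an algorithm computes descriptions of the $C'_i$ of the same kind. For fixed $m$ and $n$ its running time is polynomial in the length of the input and the degrees of the polynomials.*

**Proof.** Substitute the descriptions of the $C_i$, with their parameters if there are any, into the formula of Theorem 5.2. Sets defined by first-order formulas from semialgebraic sets are semialgebraic by the Tarski–Seidenberg theorem. The analogous property of definable sets is part of the definition of a structure [7]. This proves (i).

In (ii), the formula can be written down from $m$ and $n$. After the substitution, the number of its variables depends only on $m$ and $n$. Cylindrical algebraic decomposition eliminates the quantifiers. For a fixed number of variables it does so in time polynomial in the length of the formula and the degrees [3], [4]. □

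The restriction to finite exhausters cannot be avoided if the answer is to be semialgebraic. Call a family of sets *semialgebraic* if it consists of the nonempty fibres of one semialgebraic subset of $R^k\times R^n$, for some $k$.

**Corollary 5.4.** *A p.h. function has a minimal upper exhauster that is a semialgebraic family if and only if it has a finite upper exhauster consisting of semialgebraic sets.*

**Proof.** Sufficiency is Corollary 5.3. Conversely, let $E$ be a minimal upper exhauster of $h$. The open sets $\{(g,t)\mid t>p_C(g)\}$, $C\in E$, have union $\{(g,t)\mid t>h(g)\}$. Countably many of them have the same union, so $E$ is countable by minimality. If $E$ is a semialgebraic family, one can choose a semialgebraic set of parameters containing exactly one parameter for each member of $E$ ([7], Chapter 6). A countable semialgebraic set is finite. □

We turn to conditions for minimality.

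**Lemma 5.5.** *Let $h$ have a finite upper exhauster. An admissible set $C$ is minimal if and only if no proper nonempty compact convex subset of $C$ meets all contact faces of $C$.*

**Proof.** An admissible subset meets all contact faces, so the condition is sufficient.

Let $C$ be minimal. By Theorem 4.4 and Lemma 5.1, $\hat C$ is a maximal convex subset of $X\cap U$. As $h$ is continuous, $Z=\hat C\cap\operatorname{bd}X$ consists of the points $(g,h(g))\in U$ with $p_C(g)=h(g)$. Let a nonempty compact convex set $B\subset C$ meet all contact faces. Then $p_B(g)=h(g)$ for all these $g$. So $Z$ lies on the graph of $p_B$, and $\hat B$ is $Z$-free. Theorem 4.5 gives $\hat B=\hat C$, that is, $B=C$. □

**Theorem 5.6.** *A finite upper exhauster $E$ is minimal if and only if every $C\in E$ satisfies the following two conditions.*

*(i) There is $g\in S_1^n$ with $p_C(g)<p_{\tilde C}(g)$ for all $\tilde C\in E\setminus\{C\}$.*

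*(ii) Every open half-space that meets $C$ contains a contact face of $C$.*

**Proof.** Condition (i) says that $C$ cannot be discarded, and it implies that $C$ has a contact face. By Lemma 2.2 it remains to show that, for such $C$, condition (ii) is equivalent to the condition of Lemma 5.5.

If an open half-space $H$ violates (ii), then $C\setminus H$ is a proper nonempty compact convex subset of $C$ that meets all contact faces. Conversely, if $B$ is such a subset, there is an open half-space that meets $C$ and misses $B$. It contains no contact face. □

**Remark 5.7.** The necessary condition $M^*(C)=C$ of [14] says that every open half-space meeting $C$ *meets* a contact face. The sufficient condition $\tilde M^*(C)=C$ of [14] says that every such half-space contains a *one-point* contact face. Condition (ii) lies between them. Muñoz, Paat and Serrano ([12], Theorem 1.4) characterize full-dimensional maximal $S$-free sets, for arbitrary closed $S$, by exposing sequences, which need not touch the set. For finite exhausters, Lemma 5.5 shows that actual contact suffices. The next example shows that it does not suffice in general.

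**Example 5.8.** Let $h(g)=|g_1|-g_1^2/\|g\|$ on $R^2$, with $h(0)=0$, and let $C=[-1,1]\times\{0\}$. Then $C$ is admissible. Letting $g_1\to0$ along $S_1^2$ from either side shows that no shorter segment in $C$ is admissible. Yet the only contact face is $C$ itself, and any single point of $C$ meets it. □

Replacing $h$ by $-h$ and every $C$ by $-C$ turns the results of this section and the next into their counterparts for lower exhausters.

## 6. The number of finite minimal exhausters

The example in [10] shows that the result of a reduction need not be unique. We now show that whenever uniqueness fails among finite exhausters, it fails for a continuum of them. An analogous phenomenon for minimal pairs of convex sets is studied in [11].

**Theorem 6.1.** *A p.h. function with a finite upper exhauster has either exactly one or continuum many finite minimal upper exhausters.*

**Proof.** There is at least one by Theorem 5.2, and there are at most continuum many. Let $E\ne E'$ be two of them. For $g\in S_1^n$ put

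$$J(g)=\{C\in E\cup E'\mid p_C(g)=h(g)\}.$$

A subfamily of $E\cup E'$ is an upper exhauster of $h$ if and only if it meets every $J(g)$. Consider those $J(g)$ that are minimal by inclusion. If all of them were singletons, their union would be an upper exhauster contained in both $E$ and $E'$, which would force $E=E'$. So one of them, $J=J(g_0)$, has at least two elements.

Let $\mathcal A$ be the family of admissible subsets of $\operatorname{co}\bigcup_{C\in J}C$, and let $B\in\mathcal A$ be minimal. We have $p_B(g)=h(g)$ whenever $J(g)=J$. For every other $g$, the set $J(g)$ has an element outside $J$. Hence $((E\cup E')\setminus J)\cup\{B\}$ is an upper exhauster of $h$, and $B$ is its only member attaining $h(g_0)$. Discarding superfluous sets gives a finite minimal exhauster from which $B$ can be recovered in this way. It remains to find continuum many minimal $B\in\mathcal A$.

The family $\mathcal A$ is compact and closed under Minkowski convex combinations. It has no least element, since it contains the distinct minimal sets of $J$. By compactness there are directions $z_1,\dots,z_k$ such that the numbers $p_B(z_1),\dots,p_B(z_k)$ cannot be minimized simultaneously over $B\in\mathcal A$. Take $k$ as small as possible; then $k\ge2$. Put

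$$\Phi(B)=\big(p_B(z_1),\ p_B(z_2)+\dots+p_B(z_k)\big).$$

Then $\Phi(\mathcal A)\subset R^2$ is compact and convex. By the choice of $k$, its two coordinates cannot be minimized simultaneously. Its lower boundary therefore contains the graph of a strictly decreasing function on a nondegenerate interval, and every point $y$ of this graph is minimal in $\Phi(\mathcal A)$ for the coordinatewise order.

For each such $y$ take a set in $\Phi^{-1}(y)$ and a minimal admissible subset $B_y$ of it (Theorem 4.4 and Lemma 5.1). Then $\Phi(B_y)\le y$, so $\Phi(B_y)=y$. The sets $B_y$ are therefore distinct. □

## 7. Summary

Every finite exhauster can be reduced to a minimal one by a fixed finite construction, which is an exact algorithm for semialgebraic sets with rational data. The minimality of a finite exhauster is determined by its contact faces, and the finite minimal exhausters of a function, if there are any, number one or continuum.

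Several questions remain. The number of steps in our construction is doubly exponential in the number of sets, so we make no claim of practical efficiency, and we do not know the true complexity of the problem. The exhauster obtained is minimal in the sense of Definition 2.1; we do not claim that it has the least possible number of sets. Finally, we do not know whether Theorem 4.4 has an analogue for an arbitrary closed semialgebraic set $X$. Such a result would allow individual sets to be reduced exactly even for semialgebraic functions that have no finite exhauster.

## References

[1] M. E. Abbasov: Geometric conditions of reduction of exhausters, J. Glob. Optim. 74 (2019) 737–751.

[2] M. Aschenbrenner, A. Fischer: Definable versions of theorems by Kirszbraun and Helly, Proc. Lond. Math. Soc. 102 (2011) 468–502.

[3] S. Basu, R. Pollack, M.-F. Roy: Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin (2006).

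[4] G. E. Collins: Quantifier elimination for real closed fields by cylindrical algebraic decomposition, in: Automata Theory and Formal Languages, Lecture Notes in Comput. Sci. 33, Springer, Berlin (1975) 134–183.

[5] V. F. Demyanov: Exhausters of a positively homogeneous function, Optimization 45 (1999) 13–29.

[6] V. F. Demyanov: Exhausters and convexificators – new tools in nonsmooth analysis, in: Quasidifferentiability and Related Topics, V. Demyanov, A. Rubinov (eds.), Kluwer, Dordrecht (2000) 85–137.

[7] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge (1998).

[8] V. V. Gorokhovik: Minimal convex majorants of functions and Demyanov–Rubinov exhaustive super(sub)differentials, Optimization 68 (2019) 1933–1961.

[9] J. Grzybowski, M. Küçük, Y. Küçük, R. Urbański: On minimal representations by a family of sublinear functions, J. Glob. Optim. 61 (2015) 279–289.

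[10] J. Grzybowski, D. Pallaschke, R. Urbański: Reduction of finite exhausters, J. Glob. Optim. 46 (2010) 589–601.

[11] J. Grzybowski, D. Pallaschke, R. Urbański: On the amount of minimal pairs of convex sets, Optim. Methods Softw. 25 (2010) 89–96.

[12] G. Muñoz, J. Paat, F. Serrano: A characterization of maximal homogeneous-quadratic-free sets, arXiv:2211.05185.

[13] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, Berlin (1993).

[14] V. Roshchina: On conditions for the minimality of exhausters, J. Convex Analysis 15(4) (2008) 859–868.

[15] V. Roshchina: Reducing exhausters, J. Optim. Theory Appl. 136 (2008) 261–273.

[16] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge (2014).

[17] D. Tozkan: On reduction of exhausters via a support function representation, arXiv:2009.03099.

[18] Y. Yoshinobu: Convex sets and Axiom of Choice, arXiv:2602.01739.
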